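\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\NOR}{\mathrm{NOR}}

\title{Exact complexity of near-optimal robust multilevel optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
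\maketitle

\begin{abstract}
A near-optimal robust multilevel problem asks for decisions that stay feasible when later decision-makers miss their optimal value by a given tolerance. Besançon, Anjos and Brotcorne gave conditions under which this requirement leaves the complexity class unchanged. We show that, for $s+1$ mixed-integer levels with bounded integer variables, the problem is $\Sigma_{s+1}^P$-complete without these conditions and for every pattern of simultaneous deviations. When the last level is a parametric linear program, we prove a dichotomy. Depending on where the continuous decisions enter, the robust problem is either $\Sigma_s^P$-complete, like the problem without robustness, or complete for level $s$ of the real polynomial hierarchy. With two levels, the dichotomy extends to unbounded integer variables. With three levels, such variables make the problem undecidable.
\end{abstract}

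\section{Introduction}

In a multilevel optimization problem, several decision-makers act in turn, and each one takes into account the optimal reactions of those who follow. Exact optimality of these reactions is a strong assumption. Near-optimality robustness \cite{BAB24} relaxes it: a lower level may return any solution whose value is within a tolerance $\delta$ of the optimum, and an upper level must satisfy its constraints for all such solutions. The problem without this requirement is called the canonical problem.

Besançon, Anjos and Brotcorne \cite{BAB21} studied the computational cost of this protection. Their theorems place the robust problem on the same level of the polynomial hierarchy as the canonical one. They treat one deviating level, whose complexity is assumed not to increase when a linear constraint is added and its objective is replaced. Beyond two levels, they also assume that no continuous variable appears in the problem of a later level.

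In this paper, we remove these assumptions and determine the exact complexity of the robust problem. We first suppose that the integer variables are bounded. With $s+1$ mixed-integer levels, the problem is then $\Sigma_{s+1}^P$-complete. Continuous variables may link all levels, and each level may protect itself against joint deviations of any later levels.

When $s$ levels with linear data precede a linear program, the canonical problem is $\Sigma_s^P$-complete and the answer is more delicate. The continuous upper-level variables can enter the costs of this program, its right-hand sides, and the protected constraints. If they enter the costs and at least one of the other two, the robust problem is complete for the class $\Sigma_s\R$ of the real polynomial hierarchy. In all other cases it is $\Sigma_s^P$-complete. We extend this classification to convex quadratic programs, except for one case, which we show to be at least as hard as the sum-of-square-roots problem. Finally, we prove that bounds on the integer variables are unnecessary for this classification with two levels, and that the problem is undecidable without them with three levels.

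Section~\ref{sec:background} defines the model and reviews earlier results. Section~\ref{sec:bilevel} treats bilevel problems with a convex lower level, and Section~\ref{sec:mixed} mixed-integer multilevel problems. Section~\ref{sec:general} gives the classification for any fixed number of levels above a convex one. Section~\ref{sec:conclusion} concludes.

\section{Background on near-optimality robustness and multilevel complexity}\label{sec:background}

We fix $s\ge1$ and number the levels from $1$ (top) to $s+1$ (bottom). Level $i$ chooses a vector $x_i$. We call $x=(x_1,\dots,x_{s+1})$ a \emph{play} and write $x_{<i}=(x_1,\dots,x_{i-1})$. Some variables are declared integer. They are \emph{bounded} if the input contains lower and upper bounds for them, written in binary. The set $\cX$ contains the plays that respect integrality and these bounds. Continuous variables are never required to be bounded.

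Level $i$ has an objective $f_i$, ordinary constraints $g(x)\le0$, and protected constraints, which are defined below. All of these may depend on the whole play. Starting from $\cS_{s+2}=\cX$, the feasible and optimal plays of level $i=s+1,\dots,1$ are
\begin{align*}
\cF_i&=\{x\in\cS_{i+1}: x\text{ satisfies the ordinary and protected constraints of level }i\},\\
\cS_i&=\{x\in\cF_i: f_i(x)\le f_i(z)\text{ for all }z\in\cF_i\text{ with }z_{<i}=x_{<i}\}.
\end{align*}
As usual, a decision after which the next level has no optimal solution is thus infeasible. For $x\in\cS_j$, the near-optimal set of level $j$ is
\[
\cZ_j(x;\delta)=\{z\in\cF_j: z_{<j}=x_{<j},\ f_j(z)\le f_j(x)+\delta\}.
\]
A \emph{protected constraint} of level $i$ consists of a function $G$, levels $i<j_1<\dots<j_q\le s+1$ with $q\ge1$, and rational tolerances $\delta_1,\dots,\delta_q\ge0$. A play $x\in\cS_{i+1}$ satisfies it if
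\begin{equation}\label{eq:protect}
G(z^q)\le0\quad\text{whenever}\quad z^0=x\quad\text{and}\quad z^l\in\cZ_{j_l}(z^{l-1};\delta_l)\ \text{ for }l=1,\dots,q.
\end{equation}
Each deviating level is therefore near-optimal given the deviations made before it. The near-optimal robust decision problem is
\[
(\NOR_s):\quad\text{given a rational }\Gamma,\text{ is there }x\in\cF_1\text{ with }f_1(x)\le\Gamma\,?
\]
Its \emph{canonical} problem has $G(x)\le0$ in place of each condition \eqref{eq:protect}.

The models of \cite{BAB21} have $q=1$. In NORBiP and NOMIMLP$_s$, level $1$ is protected against level $2$. In GNORMP$_s$, every upper level is protected against level $s+1$. An objective can be protected through an epigraph variable, and zero tolerances give pessimistic constraints in the sense of \cite{WTKR}.

We now review the known complexity results. Jeroslow \cite{Jer} proved that canonical linear problems with $k$ levels are $\Sigma_k^P$-hard with binary variables and $\Sigma_{k-1}^P$-hard with continuous variables. Buchheim \cite{Buc} proved that the continuous bilevel problem is in $\NP$. Sugishita and Carvalho \cite{SC1} obtained membership in $\Sigma_{k-1}^P$ for all $k$, and they discuss extensions to mixed-binary variables, strict inequalities and $\epsilon$-optimal responses. Their setting is optimistic, with data that are jointly linear in all variables. For such canonical problems, the upper bounds below are therefore theirs. They also proved that the canonical pure integer bilevel problem is in $\Sigma_2^P$ without bounds on the variables \cite{SC2}, a case that we do not cover.

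For near-optimal robust problems, the reference results are Theorems~1--4 of \cite{BAB21}, which we cite in the numbering of the arXiv version. We call their two assumptions, recalled in the introduction, the \emph{closure assumption} and the \emph{linking assumption}. Their proofs verify a given solution with an oracle, which presupposes that a solution of polynomial encoding length exists. We will see that this can fail. Gan, Han, Wu and Xu \cite{GHWX} prove $\NP$-hardness for the related notion of a robust Stackelberg equilibrium.

Real complexity classes appear in the work of Poss, Kurtz, Goerigk and Henke \cite{PKGH} on robust linear optimization. When the whole constraint matrix of the uncertainty set depends on the decision, they obtain $\exists\R$-completeness for continuous decisions and undecidability for unbounded integer decisions. The near-optimal set of a linear program is more special: only one row of its matrix varies, and the right-hand side of that row is tied to the optimal value. The difference matters, since our bilevel problem stays decidable with unbounded integer variables.

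Our upper bounds use first-order formulas over $\R$. A $\Sigma_d$ formula has at most $d$ alternating quantifier blocks, the first being existential (and possibly empty), followed by a Boolean combination of polynomial inequalities with rational coefficients. A $\Pi_d$ formula is the negation of a $\Sigma_d$ formula. A formula is \emph{linear} if all its polynomials are affine.

The class $\Sigma_d\R$ consists of the problems that reduce in polynomial time to the truth of $\Sigma_d$ sentences, and $\exists\R=\Sigma_1\R$. We have $\Sigma_d^P\subseteq\Sigma_d\R$, and $\exists\R$ is not known to lie in the polynomial hierarchy. The class $\exists\R$ is the Boolean part of nondeterministic polynomial time on constant-free real machines \cite{SS}, so it is closed under nondeterministic polynomial-time reductions.

\begin{proposition}\label{prop:logic}
Let $d\ge1$ be fixed.
\begin{enumerate}
\item \textup{(Sontag \cite{Son})} Deciding linear $\Sigma_d$ sentences is in $\Sigma_d^P$.
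\item \textup{(\cite{BC}; see also \cite[Lemma 1.6 and Proposition 2.1]{SS})} Deciding $\Sigma_d$ sentences remains $\Sigma_d\R$-complete when the quantifier-free part is $\Phi=0$ for odd $d$, and $\Phi\ne0$ for even $d$, with $\Phi$ an integer polynomial of degree at most four.
\end{enumerate}
\end{proposition}

\section{Complexity of near-optimal robust bilevel problems with a convex lower level}\label{sec:bilevel}

The definition and the two lemmas of this section hold for every $s$, and we use them again in Section~\ref{sec:general}. We write a play as $(w,y)$, with $w=x_{<s+1}$ and $y=x_{s+1}$. An instance has a \emph{convex bottom level} if all functions of levels $1,\dots,s$ are rational and affine, and level $s+1$ solves
\begin{equation}\label{eq:lower}
\min_{y\in\cY(w)}\ f(w,y)=\tfrac12y^\top Qy+p(w)^\top y,\qquad \cY(w)=\{y\in\R^n: By\ge h(w)\}.
\end{equation}
Here the data are rational, $Q$ is symmetric positive semidefinite, and $p$ and $h$ are affine. Terms of $f$ that depend only on $w$ affect neither optimality nor near-optimality, so we add them freely. A constraint protected against the bottom level is written $a^\top y\le t(w)$, and we call $t$ its \emph{threshold}. We often omit the argument $w$.

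\begin{definition}\label{def:signature}
The \emph{signature} of such an instance is a subset of $\{\sQ,\sC,\sR,\sT\}$. It contains $\sQ$ if $Q\ne0$. It contains $\sC$, $\sR$ or $\sT$ if a continuous variable appears in the costs $p$, in the right-hand sides $h$, or in some threshold $t$, respectively. We denote by $\NOR_s[\sigma]$ the restriction of $(\NOR_s)$ to instances whose signature is contained in $\sigma$. We call $\sigma$
\begin{enumerate}
\item \emph{tame} if $\sigma\subseteq\{\sR,\sT\}$, $\sigma=\{\sC\}$ or $\sigma=\{\sQ\}$;
\item \emph{wild} if it contains one of the pairs $\{\sC,\sT\}$, $\{\sC,\sR\}$, $\{\sQ,\sC\}$, $\{\sQ,\sR\}$.
\end{enumerate}
\end{definition}

Integer variables may appear in $p$, $h$ and $t$ under every signature. Six signatures are tame, nine are wild, and the remaining one is $\{\sQ,\sT\}$. In particular, every signature without $\sQ$ is tame or wild.

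\begin{example}
A multilevel linear program has constant costs, so its signature is tame. If the leader sets continuous prices for a follower solving a linear program, the signature is $\{\sC\}$, which is also tame. If this leader also chooses continuous capacities that the follower's consumption must not exceed, the signature is $\{\sC,\sT\}$, which is wild.
\end{example}

A vector $v$ is optimal for \eqref{eq:lower} if and only if there is a vector $\pi$ such that
\begin{equation}\label{eq:kkt}
Bv\ge h,\quad\pi\ge0,\quad Qv+p=B^\top\pi,\quad \big(\pi_k=0\ \text{ or }\ (Bv-h)_k=0\big)\ \text{ for all }k.
\end{equation}
These KKT conditions form a linear formula in $(w,v,\pi)$. We say that $a^\top y\le t$ is \emph{safe} if it holds for all $y\in\cY(w)$ with $f(w,y)\le f(w,v)+\delta$.

The adversary of \cite{BAB21} maximizes the violation over the near-optimal set. We exchange its objective and its budget constraint, and ask for the cheapest way to reach the threshold:
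\begin{equation}\label{eq:adv}
\min_z\ \{f(w,z): Bz\ge h,\ a^\top z\ge t\}.
\end{equation}
This problem has a constant constraint matrix, so its KKT conditions, with multipliers $(\lambda,\mu)$, also form a linear formula. At a KKT point $(z,\lambda,\mu)$ we set $D=f(w,z)-f(w,v)$.

\begin{lemma}\label{lem:adv}
Non-optimality of $v$ for \eqref{eq:lower} is expressed by a linear $\Sigma_1$ formula in $(w,v)$. Moreover, the following hold for $(w,v,\pi)$ satisfying \eqref{eq:kkt}.
\begin{enumerate}
\item If $\delta=0$, safety and its negation are expressed by linear $\Sigma_1$ formulas.
\item Let $E$ be the statement that $a^\top y>t$ for some $y\in\cY(w)$. Both $E$ and its negation are expressed by linear $\Sigma_1$ formulas. If $\delta>0$, the constraint is unsafe if and only if $E$ holds and \eqref{eq:adv} has a KKT point with $D<\delta$. It is safe if and only if $E$ fails or \eqref{eq:adv} has a KKT point with $D\ge\delta$.
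\item At every KKT point of \eqref{eq:adv},
\begin{equation}\label{eq:gap}
D=\pi^\top(Bz-h)+\tfrac12(z-v)^\top Q(z-v).
\end{equation}
If the signature is tame, $D$ also equals an explicit polynomial $\widetilde D$ of degree at most two in which every quadratic monomial contains an integer variable.
\end{enumerate}
All these formulas can be written in polynomial time.
\end{lemma}

\begin{proof}
Infeasibility of $v$ is a linear condition. Let $v$ be feasible, let $I$ be its set of active rows, and let $c=Qv+p$. We claim that $v$ is not optimal if and only if there are $d\ne0$ and $\eta\ge0$, with $\eta$ supported on $I$, such that
\[
d=B^\top\eta-c,\qquad (Bd)_k\ge0\ \text{ and }\ \big(\eta_k=0\text{ or }(Bd)_k=0\big)\quad\text{for }k\in I.
\]
Such a $d$ is a feasible direction with $c^\top d=-\|d\|^2<0$. Conversely, if $v$ is not optimal, then $c$ lies outside the cone generated by the active rows. Let $B^\top\eta$ be its projection on this cone. The displayed conditions are the optimality conditions of the projection, and $d\neq0$. Since $k\in I$ is a linear condition, we obtain a linear $\Sigma_1$ formula.

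Expanding $f$ around $v$ and using \eqref{eq:kkt} gives, for every $y$,
\[
f(w,y)-f(w,v)=\pi^\top(By-h)+\tfrac12(y-v)^\top Q(y-v).
\]
This proves \eqref{eq:gap}. It also shows that the optimal set of \eqref{eq:lower} is the nonempty polyhedron
\[
\cY^*=\{y\in\cY(w): Qy=Qv,\ (By-h)_k=0\text{ whenever }\pi_k>0\}.
\]

\emph{Part 1.} The constraint is unsafe if and only if some $y\in\cY^*$ has $a^\top y>t$. It is safe if and only if $a^\top y$ has a maximizer on $\cY^*$ with value at most $t$. The latter means that there are $y\in\cY^*$, $\eta$ and $\nu$ with $a^\top y\le t$ and $-a=B^\top\eta+Q\nu$, such that for each $k$ we have $\pi_k>0$, or $\eta_k=0$, or both $\eta_k\ge0$ and $(By-h)_k=0$.

\emph{Part 2.} The statement $E$ is existential and linear. It fails if and only if the linear program $\max\{a^\top y:y\in\cY(w)\}$ has a KKT point of value at most $t$. In that case the constraint is safe.

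Suppose now that $\bar y$ witnesses $E$. Problem \eqref{eq:adv} is then feasible and bounded below, so it has an optimal solution $z$ by the Frank--Wolfe theorem \cite{FW}. It therefore has a KKT point, and all its KKT points give the same $D$. If $D<\delta$, a small step from $z$ towards $\bar y$ gives a near-optimal point violating the constraint. Conversely, let $y$ be a near-optimal point violating it. A small step from $y$ towards $v$ remains feasible for \eqref{eq:adv}. By convexity and $\delta>0$, the value at the new point is strictly below $f(w,v)+\delta$. Hence $D<\delta$.

\emph{Part 3.} By \eqref{eq:kkt}, $v^\top Qv+p^\top v=h^\top\pi$, so $f(w,v)=\frac12(p^\top v+h^\top\pi)$. In the same way, $f(w,z)=\frac12(p^\top z+h^\top\lambda+t\mu)$. Thus
\[
D=\tfrac12(D'+D''),\qquad D'=p^\top(z-v),\qquad D''=h^\top(\lambda-\pi)+t\mu.
\]
If $Q=0$, then $D=D'$, and hence also $D=D''$. We take $\widetilde D=D'$ for $\sigma\subseteq\{\sR,\sT\}$, $\widetilde D=D''$ for $\sigma=\{\sC\}$, and $\widetilde D=\frac12(D'+D'')$ for $\sigma=\{\sQ\}$.
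\end{proof}

The comparison of $D$ with $\delta$ is thus the only nonlinear condition. We next show that wild signatures can use it to multiply. A \emph{block} is a problem of the form \eqref{eq:lower} together with one protected constraint on its variables. Blocks with disjoint bottom-level variables are combined by adding their objectives. If every block has an optimal solution, the safety of each constraint is decided within its own block.

\begin{lemma}\label{lem:blocks}
Fix a wild signature $\sigma$ and a rational $\delta>0$. Let $\alpha,\beta,\gamma,\varepsilon,\rho$ be affine functions of $w$. There are blocks with at most three variables and signature contained in $\sigma$ that have the following properties.
\begin{enumerate}
\item For $\alpha,\beta\in[0,1]$ and $\gamma\in[-1,1]$, the first block is safe if and only if $\alpha\beta\ge\gamma$.
\item For $\varepsilon\in[0,1]$, the second block is safe for some value $\rho\ge1$ if and only if $\varepsilon>0$.
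\end{enumerate}
Both blocks have optimal solutions throughout these ranges.
\end{lemma}

\begin{proof}
After scaling the objective, we may assume $\delta=8$. Statement $E$ holds in every construction below, so safety is equivalent to $D\ge8$ by Lemma~\ref{lem:adv}.

\emph{Part 1.} Set
\[
\theta=\tfrac{1+\beta}{4}\in[\tfrac14,\tfrac12],\qquad p_1=6-\alpha-2\beta-\gamma\in[2,7],\qquad p_2=8+4\alpha\in[8,12].
\]
Then $p_1+p_2\theta=8+\alpha\beta-\gamma$, so it suffices to obtain $D=p_1+p_2\theta$. We start from $(y_1,y_2)\in[0,1]^2$ in each case.
\begin{itemize}
\item $\{\sC,\sT\}$. Minimize $p_1y_1+p_2y_2$ and protect $y_1+y_2\le1+\theta$. The optimum is at the origin. Since $p_1<p_2$, Problem \eqref{eq:adv} is solved by $(1,\theta)$.
\item $\{\sC,\sR\}$. Keep this objective, add a variable $y_3$ with the constraint $y_3=\theta$, and protect $y_1+y_2-y_3\le1$.
\item $\{\sQ,\sC\}$. Protect $y_1+y_2-y_3\le1$ again, but leave $y_3$ free and add $12(y_3-\theta-p_2/48)^2$ to the objective. The optimal value is $0$. The point $y_1=1$, $y_2=y_3=\theta-p_2/48\in[0,1]$ is a KKT point of \eqref{eq:adv} with $\mu=p_2$. Its value is $p_1+p_2(\theta-p_2/48)+12(p_2/24)^2=p_1+p_2\theta$.
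\item $\{\sQ,\sR\}$. Minimize $(y_1+\frac{p_1-1}{2})^2+(y_2+\frac{p_2-\theta}{2})^2$ and protect $y_1+y_2\le1+\theta$. The optimum is at the origin. At $(1,\theta)$ the partial derivatives satisfy $p_1+1<p_2+\theta$, so this point solves \eqref{eq:adv}, and $D=p_1+p_2\theta$. Now take the two expressions under the squares as the variables, and move the threshold into an equality constraint as in the second case. Only right-hand sides then depend on $w$.
\end{itemize}

\emph{Part 2.} For $\{\sC,\sT\}$, minimize $\varepsilon y$ over $y\ge0$ and protect $y\le\rho$, so that $D=\varepsilon\rho$. In the other three cases we add a variable $y'$ and protect $y-y'\le0$.
\begin{itemize}
\item $\{\sC,\sR\}$. Minimize $\varepsilon y$ subject to $y\ge0$ and $y'=\rho$. Then $D=\varepsilon\rho$.
\item $\{\sQ,\sC\}$. Minimize $\varepsilon y+(y'-\rho)^2$ subject to $y\ge0$. Problem \eqref{eq:adv} is solved by $y=y'=\rho-\varepsilon/2$, and $D=\varepsilon\rho-\varepsilon^2/4$.
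\item $\{\sQ,\sR\}$. Minimize $y^2$ subject to $y\ge\rho$ and $y'=\rho+\varepsilon$. Then $D=2\varepsilon\rho+\varepsilon^2$.
\end{itemize}
In every case, $D=0$ if $\varepsilon=0$, and $D$ tends to infinity with $\rho$ if $\varepsilon>0$.
\end{proof}

For $\alpha,\beta,\gamma\in[0,1]$, two copies of the first block, with parameters $(\alpha,\beta,\gamma)$ and $(\alpha,1-\beta,\alpha-\gamma)$, are both safe exactly when
\begin{equation}\label{eq:product}
\gamma=\alpha\beta.
\end{equation}

\begin{theorem}\label{thm:bilevel}
Let the integer variables be bounded or unbounded. Then $\NOR_1[\sigma]$ is in $\exists\R$ for every $\sigma$. It is $\NP$-complete if $\sigma$ is tame and $\exists\R$-complete if $\sigma$ is wild.
\end{theorem}

\begin{proof}
Binary linear programming is a special case for every $\sigma$, which gives $\NP$-hardness. It is $\exists\R$-hard to decide whether equations of the forms $u_i=1$, $u_i+u_j=u_k$ and $u_iu_j=1$ have a solution in $[\frac12,2]^n$ \cite{AAM}. For wild $\sigma$, the leader imposes the bounds and the linear equations directly. It imposes each $u_iu_j=1$ through \eqref{eq:product}, with $(\alpha,\beta,\gamma)=(u_i/2,u_j/2,1/4)$. This proves $\exists\R$-hardness.

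For membership, we certify a half-line that eventually consists of solutions, rather than a single solution. The argument has four steps.

\emph{Step 1: reduce to one polyhedron.} By Lemma~\ref{lem:adv}, the answer is positive if and only if some vector $\xi$, consisting of $(w,v,\pi)$ and auxiliary variables, satisfies the integrality conditions and a negation-free formula. The atoms of this formula are weak or strict linear inequalities and inequalities $D\ge\delta$, at most one for each protected constraint. Each inequality $D\ge\delta$ occurs in conjunction with its KKT system.

Select one alternative in every disjunction. Let $\cK\subseteq\R^N$ be the polyhedron given by the selected linear atoms, with strict inequalities made weak. There remain \emph{side conditions} of two kinds. The first is $\ell(\xi)>0$, with $\ell$ affine and nonnegative on $\cK$. The second is $D(\xi)\ge\delta$. On $\cK$, the function $D$ is given by \eqref{eq:gap}, and all the factors $\pi_k$ and $(Bz-h)_k$ are nonnegative.

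\emph{Step 2: find a small starting point.} Let $\xi^*\in\cK$ be a solution. The polyhedron $\cK$ is the sum of a polytope and a cone, both generated by vectors of polynomial encoding length \cite[Theorem 10.2]{Sch}. By Carathéodory's theorem, $\xi^*=\xi^0+\sum_{j=1}^Nc_jr_j$, where $\xi^0$ lies in the polytope, $c_j\ge0$, and the $r_j$ are integer recession directions of polynomial length, possibly zero. Put $\xi=\xi^*-\sum_j\lfloor c_j\rfloor r_j$. This point lies in $\cK$ and satisfies the integrality conditions, and its integer coordinates have polynomial length.

\emph{Step 3: find a small direction.} Consider the linear parts of all the maps $\ell$, $\pi_k$, $(Bz-h)_k$ and $Q(z-v)$ in the side conditions, and let $m$ be their number. Put $r=\sum_{j=1}^N\kappa^jr_j$. A linear map that does not vanish on all the $r_j$ vanishes at $r$ for at most $N$ values of $\kappa$. We can therefore choose $\kappa\in\{1,\dots,mN+1\}$ so that each of the $m$ maps either vanishes on all the $r_j$ or is nonzero at $r$.

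Follow the half-line $\xi+\tau r$, $\tau\ge0$, which lies in $\cK$. Each of the functions $\ell$, $\pi_k$ and $(Bz-h)_k$ is either constantly equal to its value at $\xi^*$ or has a nonzero slope. In the second case it tends to $+\infty$, because it is nonnegative on $\cK$.

For a quadratic term, let $d$ be the $(z-v)$-component of $r$. If $Qd=0$, then $Q(z-v)$ is constantly equal to its value at $\xi^*$, and so is $(z-v)^\top Q(z-v)$. Otherwise $d^\top Qd>0$, and the term tends to $+\infty$. For large $\tau$, every one of these nonnegative quantities is thus at least as large at $\xi+\tau r$ as at $\xi^*$. By \eqref{eq:gap}, all side conditions hold for all large $\tau$.

\emph{Step 4: verify the certificate.} Guess the alternatives, the integer vector $r$ and the integer coordinates of $\xi$. Check that $r$ satisfies the homogeneous system of $\cK$. Then ask whether the other coordinates can be chosen so that $\xi\in\cK$ and the side conditions hold at $\xi+\tau r$ for all large $\tau$. If they can, a large integer $\tau$ gives a solution. Conversely, Steps 2 and 3 show that some guess succeeds whenever a solution exists.

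Each side condition reads $b_2\tau^2+b_1\tau+b_0\ge0$ (or $>0$). It holds for all large $\tau$ exactly when $(b_2,b_1,b_0)$ is lexicographically nonnegative (or positive). The final question is therefore a $\Sigma_1$ sentence of polynomial length, which proves membership in $\exists\R$. For tame $\sigma$ we use $\widetilde D$ in place of $D$. The $b_i$ are then affine in the unknown coordinates, and Proposition~\ref{prop:logic} gives membership in $\NP$.
\end{proof}

In the hard instances of signature $\{\sC,\sT\}$, the follower minimizes a positive linear cost over the unit cube. Its unique optimal response is $0$, so the canonical and pessimistic problems are linear programs. These instances satisfy the hypotheses of \cite[Theorem 2]{BAB21}, whose conclusion of membership in $\NP$ can therefore hold in its stated generality only if $\NP=\exists\R$. Rational solutions need not even exist: Equation \eqref{eq:product} with $\alpha=\beta$ and $\gamma=\frac12$ forces $\alpha=1/\sqrt2$.

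\section{Complexity of near-optimal robust mixed-integer problems with several deviating levels}\label{sec:mixed}

We now allow integer variables at every level and assume that they are bounded. We represent them by their binary digits, so that $\cX$ is described by a linear formula without quantifiers. The data may be nonlinear in these variables.

\begin{definition}
A function is \emph{conditionally affine} if it has the form $c_0(u)+\sum_jc_j(u)\zeta_j$, where $u$ collects the digits of the integer variables and the $\zeta_j$ are the continuous variables. The input gives a common denominator for the coefficients $c_j(u)$, and Boolean circuits that compute their numerators in binary.
\end{definition}

Affine functions are conditionally affine, and so are the polynomials $\widetilde D$ of Lemma~\ref{lem:adv}. We call a set \emph{$\Sigma_d$-definable} or \emph{$\Pi_d$-definable} if a formula of that type describing it can be written in polynomial time. It is \emph{$\Delta_1$-definable} if it is both $\Sigma_1$- and $\Pi_1$-definable.

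The graph of a conditionally affine function is $\Sigma_1$-definable by a linear formula. To see this, introduce a $0$--$1$ variable for each gate. Replace the product of an output digit $b$ and a variable $\zeta_j$ by a variable $\omega$ satisfying
\[
(b=0\text{ and }\omega=0)\quad\text{or}\quad(b=1\text{ and }\omega=\zeta_j).
\]
The function is an affine combination of the output digits and these new variables.

The next lemma shows that protected constraints cost no quantifier alternation beyond those needed for optimality. Its case $b=s$ is used in Section~\ref{sec:general} and involves the sets
\[
\cV(G,\delta)=\{x\in\cS_{s+1}: G(z)>0\text{ for some }z\in\cZ_{s+1}(x;\delta)\}.
\]

\begin{lemma}\label{lem:count}
Let $b\in\{s,s+1\}$, and let the objective and constraint functions of levels $1,\dots,b$ have $\Sigma_1$-definable graphs over $\cX$. If $b=s$, assume also that $\cS_{s+1}$ is $\Delta_1$-definable, and that so is $\cV(G,\delta_q)$ for every protected constraint with $j_q=s+1$. Then $(\NOR_s)$ reduces in polynomial time to the truth of a $\Sigma_b$ sentence. This sentence is linear if all the assumed formulas are linear.
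\end{lemma}

\begin{proof}
An inequality between values of the given functions is $\Delta_1$-definable, since the inequality and its negation can both be tested after quantifying these values existentially. It follows that $\cF_b$ is $\Delta_1$-definable. Indeed, level $s+1$ has only ordinary constraints. If $b=s$, then $\cF_s$ is obtained from $\cS_{s+1}$ by imposing ordinary constraints and removing sets $\cV(G,\delta)$.

We show by downward induction that $\cF_i$ is $\Pi_{b-i}$-definable for $i<b$. A play $x$ belongs to $\cF_i$ if and only if it passes the following tests:
\begin{enumerate}
\item $x\in\cF_{i+1}$, and $x$ satisfies the ordinary constraints of level $i$;
\item there is no $z\in\cF_{i+1}$ with $z_{<i+1}=x_{<i+1}$ and $f_{i+1}(z)<f_{i+1}(x)$;
\item for each protected constraint of level $i$, there are no $z^1,\dots,z^q$ such that $G(z^q)>0$ and, with $z^0=x$,
\[
z^l\in\cF_{j_l},\qquad z^l_{<j_l}=z^{l-1}_{<j_l},\qquad f_{j_l}(z^l)\le f_{j_l}(z^{l-1})+\delta_l\qquad(l=1,\dots,q).
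\]
\end{enumerate}
If $b=s$ and $j_q=s+1$, we replace $z^q$ and all conditions on it by $z^{q-1}\in\cV(G,\delta_q)$. This is equivalent, because $z^{q-1}$ lies in some $\cF_j$ with $j\le s$, and hence in $\cS_{s+1}$.

The tests now involve only the sets $\cF_j$ with $i<j\le b$ and $\Delta_1$-definable conditions. By induction, each of these sets is both $\Sigma_{b-i}$- and $\Pi_{b-i}$-definable. Test~1 is therefore a $\Pi_{b-i}$ formula. Tests~2 and~3 are conjunctions of negated $\Sigma_{b-i}$ formulas, since the quantifiers on $z$ and on the $z^l$ merge with the leading existential block. After renaming bound variables, the conjunction of the three tests is a $\Pi_{b-i}$ formula.

Each induction step increases the length by at most a polynomial factor, and $s$ is fixed. The required sentence is $\exists x\,(x\in\cF_1\text{ and }f_1(x)\le\Gamma)$. The construction introduces no nonlinear atom.
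\end{proof}

\begin{theorem}\label{thm:mixed}
For every fixed $s\ge1$, $(\NOR_s)$ with bounded integer variables and conditionally affine data is $\Sigma_{s+1}^P$-complete, as is its canonical problem.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:count} with $b=s+1$ gives a linear $\Sigma_{s+1}$ sentence, and Proposition~\ref{prop:logic} gives membership. Canonical binary linear problems with $s+1$ levels are a special case, and they are $\Sigma_{s+1}^P$-hard \cite{Jer}.
\end{proof}

For problems with bounded integer variables and conditionally affine data, Theorem~\ref{thm:mixed} gives the conclusions of Theorems~1, 3 and~4 of \cite{BAB21} without the closure and linking assumptions. It also covers simultaneous deviations, and it does not require the optimal values to be attained.

One might expect the bound to drop to $\Sigma_s^P$ when the bottom level is solvable in polynomial time. For a discrete bottom level it does not, unless the hierarchy collapses. The case $s=1$ of the next statement is close to the hardness of knapsack interdiction \cite{CCLW}.

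\begin{proposition}\label{prop:discrete}
Consider instances with binary variables and affine data whose bottom level is $\min\{c^\top y:y\in\{0,1\}^n,\ y\le h(w)\}$, with $c>0$. Their canonical problem is in $\Sigma_s^P$, whereas $(\NOR_s)$ is $\Sigma_{s+1}^P$-complete.
\end{proposition}

\begin{proof}
The only possible optimal response is $y=0$. The canonical problem is thus a binary problem with $s$ levels, which lies in $\Sigma_s^P$. By Theorem~\ref{thm:mixed}, only the hardness of $(\NOR_s)$ remains to be shown.

Deciding a Boolean sentence $\exists u_1\forall u_2\cdots$ with $s+1$ blocks is $\Sigma_{s+1}^P$-hard when its matrix is $\varphi$ for even $s$ and $\neg\varphi$ for odd $s$, with $\varphi$ in 3-CNF \cite{Wra}. The standard reduction to subset sum \cite[Section 34.5.5]{CLRS} turns $\varphi$ into a target $K$ and items with positive integer weights $c$. There is one item for each literal, and there are further slack items. Every subset of weight $K$ contains exactly one literal of each variable. A choice of literals extends by slack items to such a subset if and only if it satisfies $\varphi$.

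Level $i\le s$ chooses $u_i$. The bounds $y\le h(w)$ forbid the items of the literals that $u_1,\dots,u_s$ make false. Level $s$ also chooses $e\in\{0,1\}$ and protects $c^\top y\le K-1+e$ with tolerance $K$. Hence $e=1$ is always allowed, and $e=0$ is allowed if and only if no $u_{s+1}$ satisfies $\varphi$. We set
\begin{equation}\label{eq:game}
f_i=(-1)^{s-i}e\quad(i\le s),\qquad \Gamma=0\ \text{ for odd }s,\qquad \Gamma=-1\ \text{ for even }s.
\end{equation}
The upper levels then play a zero-sum game in which level $s$ minimizes $e$. Every level has a feasible move and $e$ takes two values, so all optima are attained. By backward induction, any feasible decisions of the levels above $i$ extend to a play in $\cS_i$, and in all such plays $e$ equals the value of the remaining game. The bound $\Gamma$ is therefore reached if and only if the sentence is true.
\end{proof}

\section{Complexity of near-optimal robust multilevel problems with a convex bottom level}\label{sec:general}

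We return to the bottom level \eqref{eq:lower}, now with any fixed number of upper levels. In contrast with Proposition~\ref{prop:discrete}, protection never adds a quantifier alternation here. It can, however, move the problem from the polynomial hierarchy to the real one.

\begin{theorem}\label{thm:main}
Fix $s\ge1$ and a signature $\sigma$, and let the integer variables be bounded.
\begin{enumerate}
\item The canonical problem of $\NOR_s[\sigma]$ is $\Sigma_s^P$-complete. So is $\NOR_s[\sigma]$ when all tolerances of the bottom level are zero.
\item If $\sigma$ is tame, $\NOR_s[\sigma]$ is $\Sigma_s^P$-complete.
\item If $\sigma$ is wild, $\NOR_s[\sigma]$ is $\Sigma_s\R$-complete. This holds even if all variables are continuous and only the bottom level deviates, with any fixed rational tolerance $\delta>0$.
\item $\NOR_s[\{\sQ,\sT\}]$ is in $\Sigma_s\R$. It is at least as hard as deciding whether $\sum_j\sqrt{n_j}\le K$, for positive integers $n_j$ and $K$.
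\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Membership.} By \eqref{eq:kkt} and Lemma~\ref{lem:adv}, $\cS_{s+1}$ is $\Delta_1$-definable by linear formulas. A play $(w,v)\in\cX$ lies in $\cV(G,\delta)$ if and only if \eqref{eq:kkt} holds for some $\pi$ and the constraint is unsafe. It lies outside $\cV(G,\delta)$ if and only if $v$ is not optimal, or \eqref{eq:kkt} holds for some $\pi$ and the constraint is safe. Lemma~\ref{lem:adv} expresses both conditions by $\Sigma_1$ formulas. Lemma~\ref{lem:count} with $b=s$ then gives a $\Sigma_s$ sentence, so the problem is in $\Sigma_s\R$ for every $\sigma$.

The only nonlinear atoms of this sentence compare some $D$ with a positive tolerance. In Part~1 there are no such atoms. In Part~2 we replace $D$ by the conditionally affine function $\widetilde D$, which makes the formulas for $\cV(G,\delta)$ linear. In both cases Proposition~\ref{prop:logic} gives membership in $\Sigma_s^P$.

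\emph{Hardness in Parts 1 and 2.} Add a trivial bottom level to a binary linear problem with $s$ levels \cite{Jer}. The signature of the resulting instance is empty.

\emph{Hardness in Part 3.} Take a sentence as in Part~2 of Proposition~\ref{prop:logic}, with $d=s$ and blocks $X_1,\dots,X_s\in\R^n$. Substitute
\[
X_i=\frac{2u_i-\mathbf 1}{\varepsilon_i},\qquad u_i\in[0,1]^n,\quad\varepsilon_i\in(0,1].
\]
Every vector of $\R^n$ has this form. The function $\Psi=(\varepsilon_1\cdots\varepsilon_s)^4\,\Phi$ is a polynomial of degree at most $4s$ in the $u_i$ and $\varepsilon_i$, and it can be expanded in polynomial time. On the stated domain it vanishes exactly when $\Phi$ does. Moreover $|\Psi|\le M$ there, where $M$ is the sum of the absolute values of its coefficients. We build the instance in four steps.
\begin{enumerate}
\item Level $i\le s$ chooses $u_i\in[0,1]^n$, $\varepsilon_i\in[0,1]$ and $\rho_i\ge1$. It protects the constraint of a copy of the second block of Lemma~\ref{lem:blocks}, with parameters $(\varepsilon_i,\rho_i)$.
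\item Level $s$ also chooses a variable in $[0,1]$ for each partial product of each monomial of $\Psi$. It forces these variables to their correct values through \eqref{eq:product}. The value of $\Psi$ is then an affine function of the upper-level variables.
\item Level $s$ further chooses $e\in[0,1]$. It imposes $e=e\cdot e$ through \eqref{eq:product}, and it has the ordinary constraints $-Me\le\Psi\le Me$.
\item The bottom level combines all the blocks. The upper-level objectives and $\Gamma$ are given by \eqref{eq:game}.
\end{enumerate}
All variables are continuous, and the signature is contained in $\sigma$. When the upper levels respect the stated ranges, the bottom level has an optimal solution. The protected constraint of Step~1 depends only on $(\varepsilon_i,\rho_i)$, and $\rho_i$ affects no other block. Hence level $i$ can select exactly the pairs $(u_i,\varepsilon_i)$ with $\varepsilon_i>0$, that is, an arbitrary $X_i\in\R^n$.

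After any such choices, level $s$ can take $e=1$, and it can take $e=0$ if and only if $\Phi(X_1,\dots,X_s)=0$. No other value of $e$ is feasible, so all optima are attained and the backward induction of Proposition~\ref{prop:discrete} applies. For odd $s$, level $1$ reaches $e=0$ if and only if $\exists X_1\forall X_2\cdots\exists X_s:\Phi=0$. For even $s$, it reaches $e=1$ if and only if $\exists X_1\forall X_2\cdots\forall X_s:\Phi\ne0$.

\emph{Hardness in Part 4.} Let the bottom level minimize $\sum_jy_j^2/n_j$ without constraints, and let $\delta=1$. The largest near-optimal value of $y_j$ is $\sqrt{n_j}$. Level $1$ chooses $t$, protects the constraints $y_j\le t_j$ and minimizes $\sum_jt_j$. We set $\Gamma=K$ and make the other levels trivial.
\end{proof}

Theorem~\ref{thm:bilevel} shows that the bounds on the integer variables can be dropped for $s=1$. This fails as soon as there is one more level, even for a tame signature.

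\begin{theorem}\label{thm:undecidable}
With unbounded integer variables, $\NOR_2[\{\sT\}]$ is undecidable. This holds for instances in which only the bottom level deviates, no continuous variable appears in the problem of a later level, and the canonical problem is an integer linear program.
\end{theorem}

\begin{proof}
It is undecidable whether an integer polynomial has a zero in the positive integers \cite{Mat}. Introduce variables for partial products, and use the identity
\[
2mn=(m+n)(m+n+1)-m(m+1)-n(n+1).
\]
This reduces the question to the solvability, in positive integers $p_1,\dots,p_N$, of linear equations and equations of the form $p_k=p_i(p_i+1)$. For each of the latter we include a variable $p_j$ and the linear equation $p_j=p_i+1$. The nonlinear equation is then equivalent to
\begin{equation}\label{eq:inverse}
\frac1{p_k}=\frac1{p_i}-\frac1{p_j}.
\end{equation}
The same identity is used to obtain squares from inverses in \cite{AAM}.

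Level $1$ chooses the integer vector $p\ge\mathbf 1$. Level $3$ minimizes $p^\top y$ over $[0,1]^N$. Level $2$ chooses $t\in[0,1]^N$, minimizes $\sum_lt_l$, and protects the constraints $y_l\le t_l$ with tolerance $1$. The near-optimal set of level $3$ is $\{y\in[0,1]^N:p^\top y\le1\}$, on which the maximum of $y_l$ is $1/p_l$. The unique optimal response of level $2$ is therefore $t_l=1/p_l$ for all $l$.

Level $1$ has objective zero, and $\Gamma=0$. It imposes the linear equations on $p$, and $t_k=t_i-t_j$ for each equation \eqref{eq:inverse}. The instance is feasible if and only if the system has a solution. In the canonical problem, the responses are $y=0$ and $t=0$ for every $p$, which leaves an integer linear program in $p$.
\end{proof}

These instances have the structure of GNORMP$_2$. They satisfy the linking assumption, and their bottom level is a linear program for each upper-level decision. Theorem~4 of \cite{BAB21} thus needs a further hypothesis, such as bounded integer variables, when the bottom-level costs depend on earlier decisions.

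\section{Conclusion}\label{sec:conclusion}

For mixed-integer multilevel problems with bounded integer variables, near-optimality robustness preserves the complexity class without the closure and linking assumptions of \cite{BAB21}, whichever levels deviate. When the bottom level is a linear program, the number of quantifier alternations is again preserved. The problem is then complete for the real hierarchy when continuous decisions enter both the costs and the right-hand sides or thresholds, and for the polynomial hierarchy otherwise. This change is caused by positive tolerances and does not occur for pessimistic constraints. Unbounded integer variables leave the classification intact with two levels and lead to undecidability with three.

We have not determined the exact complexity of one quadratic case, the signature $\{\sQ,\sT\}$. Placing it in the polynomial hierarchy would do the same for the sum-of-square-roots problem, whose complexity is a long-standing question \cite{GGJ}.

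\end{document}
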